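# A circumcenter principle for initialization in Meta-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CMDP-within-online approach to meta-safe reinforcement learning starts each task from the KL centroid of earlier optimal policies, because the centroid minimizes an upper bound on the optimality gap. We ask which initialization minimizes the gap itself. For tasks with smoothly distributed rewards, we compute the exact leading term of the task-averaged gap of a long run. It is governed by the *squared differences* of the KL divergence between adjacent optimal policies, and not by its mean. The best initialization is therefore a least-squares *circumcenter* of the optimal policies. Without constraints it is the uniform policy, for every smooth task distribution. A single safety constraint can make a learned initialization better than the uniform one by an arbitrarily large factor. The centroid can be worse than the uniform policy by a factor that diverges as the tasks become more similar. Finally, we give a first-order meta-algorithm that attains the optimal constant and returns only feasible policies.

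## 1 Introduction

Meta-safe reinforcement learning (Meta-SRL) uses experience from earlier constrained Markov decision processes (CMDPs) to solve a new one faster. In the framework of Khattar et al. (2023), each task is solved by $M$ steps of the primal algorithm CRPO (Xu et al., 2021), and a meta-learner picks the initial policy $\phi$. The optimality gap of CRPO is bounded through a KL divergence from the optimal policy to $\phi$. The meta-learner minimizes this divergence on average, so it approaches the centroid of the optimal policies. However, a minimizer of an upper bound need not be a good initialization. In this paper, we determine the initial policy that minimizes the task-averaged optimality gap (TAOG) itself.

There are three difficulties. First, initializations differ only in the leading constant, so the analysis must be exact. Second, CRPO switches between objectives, and its output is discontinuous in both the task and the initialization. Third, the average is dominated by a vanishing fraction of nearly tied tasks, on which convergence rates for a fixed CMDP degenerate.

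Let $\alpha$ be the learning rate and $\tau=\alpha M$. Our contributions concern the limit $\tau\to\infty$.

1. **What task-similarity measures:** If CRPO returns a uniformly random feasible iterate, its TAOG from a feasible start is $1/\tau$ times a weighted mean KL divergence (Lemma 1). This error comes from the early iterates and disappears if they are discarded.

2. **Exact task-averaged gap:** The best late feasible iterate has TAOG $(L+o(1))/\tau^2$, and no other choice among the feasible iterates does better. We give an explicit formula for $L$ (Theorem 3.1). The same formula governs KL-regularized adaptation (Theorem 3.2).

3. **Negative transfer and the role of safety:** Without constraints, no initialization improves on the uniform policy (Corollary 1). A meta-learner with average KL loss $\epsilon$ can be forced to lose a factor of order $\log^2(1/\epsilon)$ against it (Corollary 2). With one constraint, the possible gain over the uniform policy is unbounded (Section 4).

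4. **An optimal meta-algorithm:** Moving toward the final policy of a run and away from its halfway policy attains $\min L$ once the number of tasks is large compared with $\tau$ (Theorem 3.3).

The main technical step is a limit theorem for CRPO on tasks within $O(1/\tau)$ of a tie. It holds for any number of constraints and any rule for choosing among violated constraints. Related work, including the sources of the techniques we use, is discussed in Appendix A.

## 2 CMDP-within-online framework with random tasks

### 2.1 CMDP and the primal approach

**Model.** Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a discount factor $\gamma\in[0,1)$, and a number $p\ge0$ of constraints. An *environment* $\omega=(P,\rho,c_1,\dots,c_p,d)$ consists of a transition kernel, an initial distribution, costs $c_i\in[0,1]^{\mathcal S\times\mathcal A}$, and thresholds $d\in\mathbb R^p$. A *task* is an environment together with a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$.

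**Occupancy measures.** A policy $\pi$ has occupancy measure $\mu^\pi(s,a)=(1-\gamma)\sum_h\gamma^h\Pr(s_h=s,a_h=a)$. These measures form the polytope $\mathcal D$ of nonnegative solutions of the flow equations
$$\sum_a\mu(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s|s',a')\mu(s',a').$$
When $\rho>0$, they correspond bijectively to stationary policies through $\pi_\mu(a|s)=\mu(s,a)/\sum_b\mu(s,b)$ (Altman, 1999). We use normalized values, so a task is the linear program
$$\max_{\mu\in\mathcal F(d)}\langle r,\mu\rangle,\qquad \mathcal F(d)=\{\mu\in\mathcal D:\langle c_i,\mu\rangle\le d_i\ \ \forall i\}.$$
We write $\mu^*$ for an optimal vertex. Norms are Euclidean unless indicated.

**Primal approach.** Let $Q_f^\pi$ be the usual action-value function of $\pi$ for a reward $f$. CRPO with exact critics and zero tolerance starts from $\pi_0=\phi$ and performs
$$\pi_{m+1}(a|s)\propto\pi_m(a|s)\exp\big(\alpha Q_{f_m}^{\pi_m}(s,a)\big),\qquad m=0,\dots,M-1. \tag{1}$$
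If $\mu_m=\mu^{\pi_m}$ is feasible, then $f_m=r$. Otherwise $f_m=-c_i$ for a violated constraint $i$, chosen by any measurable rule. Let $\mathcal N_0$ be the set of reward steps. We consider two outputs:

- The *random output* is the original one, a uniform draw from $\mathcal N_0$. Its mean occupancy measure is $\bar\mu$.
- The *selected output* $\hat\mu$ is the iterate of highest reward among the last $\lceil|\mathcal N_0|/2\rceil$ reward steps.

Both are feasible, so only the optimality gap is at issue.

### 2.2 Meta-SRL problem setup

Tasks $t=1,\dots,T$ are independent and identically distributed. The meta-learner makes its choice for task $t$ from the earlier tasks.

**Definition 1.** The **optimality gap** and the **frontier gap** of a feasible $\mu$ are
$$R(\mu)=\max_{\mu'\in\mathcal F(d)}\langle r,\mu'-\mu\rangle,\qquad \Gamma(\mu)=\max_{\mu'\in\mathcal F(d_\mu)}\langle r,\mu'-\mu\rangle,$$
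where $d_\mu=(\langle c_i,\mu\rangle)_i$. The **TAOG** is $\bar R_0=\frac1T\sum_t\mathbb E R(\hat\mu_t)$.

The frontier gap does not charge for unused safety budget, so $0\le\Gamma\le R$.

**Assumption 1 (Smooth rewards).** There is $\kappa\in(0,1)$ such that almost surely $\rho\ge\kappa$ and some $\mu^\circ\in\mathcal D$ satisfies $\langle c_i,\mu^\circ\rangle\le d_i-\kappa$ for all $i$. Given $\omega$, the reward has a density $q_\omega\le1/\kappa$ that is continuous on $\mathbb R^{\mathcal S\times\mathcal A}$.

**Assumption 2 (Binding constraints).** Whenever $q_\omega(r)>0$, every optimal solution makes all constraints tight. Moreover, every optimal vertex has $|\mathcal S|+p$ nonzero coordinates, each at least $\bar\kappa=(1-\gamma)\kappa$.

Dynamics, costs and thresholds may all vary across tasks. Assumption 2 is automatic for $p=0$. Its second part is the usual nondegeneracy condition of linear programming. It implies that each task has a unique Lagrange multiplier $\lambda\in\mathbb R^p_+$, and we set $w=1+\|\lambda\|_1$.

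Throughout, the task distribution is fixed, and limits are taken as $M\to\infty$ with $\tau=\alpha M\to\infty$. Initial policies satisfy $\phi\ge\varrho$ for a fixed $\varrho>0$, as in Khattar et al. (2023).

### 2.3 Task-similarity

Define
$$K(\mu|\phi)=\sum_{s,a}\mu(s,a)\log\frac{\pi_\mu(a|s)}{\phi(a|s)}.$$
Then $K(\mu^*|\phi)=\mathbb E_{s\sim\nu^*}[D_{KL}(\pi^*|\phi)]$ is the loss of Khattar et al. (2023). Their **task-similarity**, in population form, is $D^{*2}=\min_\phi\mathbb E K(\mu^*|\phi)$. The minimizer is the **centroid** $\phi(a|s)\propto\mathbb E\mu^*(s,a)$. For the random output, this loss is correct up to the weight $w$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\phi$ be feasible in almost every environment, and let $\alpha=o(M^{-1/2})$. Then*
$$\tau\,\mathbb E R(\bar\mu)\to\mathbb E\big[w\,K(\mu^*|\phi)\big].$$

The selected output of the same run has an error of smaller order, and we now show that it prefers a different initialization.

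## 3 Exact guarantees and the optimal initialization

### 3.1 The task-averaged optimality gap

For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, let
$$F_\theta(\mu)=\sum_{s,a}\mu(s,a)\log\pi_\mu(a|s)-\langle\theta,\mu\rangle,$$
so that $F_{\log\phi}=K(\cdot|\phi)$.

Let $e=[v,v']$ be an edge of $\mathcal F(d)$, and put $\delta_e=v'-v$. Its *wall* $W_e$ is the set of rewards whose optimal set is exactly $e$. With $\mathcal H$ denoting surface measure and $U$ uniform on $(0,1)$, define
$$b_e=\frac1{\|\delta_e\|}\int_{W_e}w^2q_\omega\,d\mathcal H,\qquad \sigma_e^2=\operatorname{Var}\big\langle\delta_e,\log\pi_{v+U\delta_e}\big\rangle.$$
Coordinates where $\delta_e$ vanishes are omitted from the inner product. Neither quantity depends on the initialization.

**Definition 2.** The **circumcenter loss** is
$$L(\theta)=\frac12\,\mathbb E_\omega\sum_{e=[v,v']}b_e\Big[\big(F_\theta(v')-F_\theta(v)\big)^2+\sigma_e^2\Big]. \tag{2}$$

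The function $L$ is a convex quadratic. At $\theta=\log\phi$, it penalizes $K(v'|\phi)-K(v|\phi)$. It thus asks $\phi$ to be equally far from competing optimal policies, and gives no credit for being close to them. The uniform policy corresponds to $\theta=0$.

**Theorem 3.1 (Exact task-averaged gap).** *Under Assumptions 1 and 2, the following hold uniformly over $\phi\ge\varrho$.*

*(i) If $\alpha\le M^{-1/2}$, then $\mathbb E\Gamma(\hat\mu)=O(\tau^{-2})$ and $\mathbb ER(\hat\mu)=O(\tau^{-2}+\alpha)$.*

*(ii) If $\alpha=o(M^{-1/2})$, then*
$$\tau^2\,\mathbb E\Gamma(\hat\mu)=L(\log\phi)+o(1),\qquad \tau^2\,\mathbb E\min_{m\in\mathcal N_0}R(\mu_m)\ge L(\log\phi)-o(1).$$

*(iii) If $\alpha=o(M^{-2/3})$, then $\tau^2\,\mathbb ER(\hat\mu)=L(\log\phi)+o(1)$.*

**Remark 1.** A task whose best vertex wins by much more than $1/\tau$ is solved from any initialization. The remaining tasks lie near a wall, and they are almost equally frequent on its two sides, even if one vertex is far more common overall. A bias toward that vertex helps on one side and costs more on the other. This is the source of the square in (2).

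**Remark 2.** Part (i) gives a frontier gap of $O(1/M)$ at $\alpha=M^{-1/2}$. At $\alpha=M^{-2/3}$, it gives a TAOG of $O(M^{-2/3})$ with no constraint violation, from any initialization. For comparison, the guarantee of Khattar et al. (2023, Lemma 1) is of order $D^*/\sqrt M$ for both gap and violation as $T\to\infty$, and it does not require smoothness.

The formula is not peculiar to CRPO. For regularized adaptation it holds with arbitrary active sets and degenerate vertices.

**Theorem 3.2 (KL-regularized adaptation).** *Let $\tilde\mu$ maximize $\tau\langle r,\mu\rangle-K(\mu|\phi)$ over $\mathcal F(d)$. Under Assumption 1 alone, $\tau^2\,\mathbb ER(\tilde\mu)\to L(\log\phi)$, where $w$ is replaced by $1$ in the weights $b_e$.*

### 3.2 Task-similarity and negative transfer

In this subsection and the next, Assumptions 1 and 2 hold and $\alpha=o(M^{-2/3})$. Since Theorem 3.1 is uniform in $\phi$, every meta-learner that chooses policies $\phi_t\ge\varrho$ satisfies
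$$\tau^2\bar R_0=\frac1T\sum_{t=1}^T\mathbb E L(\log\phi_t)+o(1), \tag{3}$$
uniformly in $T$.

**Corollary 1.** *If $p=0$, the uniform policy minimizes $L$, so no such meta-learner improves on its leading constant. It is the only minimizing policy if, with positive probability, $q_\omega$ is positive at some constant reward.*

Next, we show that success on the KL loss itself causes negative transfer. Consider a single environment. Let $b=\sum_eb_e>0$, and let $b(v)$ be the total weight of the edges at a vertex $v$. Write $\bar R_0^{\rm unif}$ for the TAOG of the uniform initialization with the same $\alpha$ and $M$.

**Corollary 2.** *There are $C,\epsilon_0>0$, depending only on $|\mathcal S|,|\mathcal A|,p,\gamma,\kappa$, with the following property. Suppose a meta-learner achieves $\frac1T\sum_t\mathbb EK(\mu_t^*|\phi_t)\le\epsilon\le\epsilon_0$. Then one vertex $v$ is optimal with probability above $1/2$, and*
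$$\liminf_{M\to\infty}\frac{\bar R_0}{\bar R_0^{\rm unif}}\ge\frac{b(v)}{C\,b}\log^2\frac1\epsilon.$$

A no-regret learner for the KL loss has $\epsilon$ close to $D^{*2}$ when $T$ is large and $\varrho$ is small. If the walls of $v$ carry a fixed share of the weight, its disadvantage therefore grows at least as fast as $\log^2(1/D^*)$.

### 3.3 Learning the circumcenter

The loss $L$ is an integral over ties, which have probability zero. Nevertheless, its gradient can be estimated from ordinary runs. Let $M$ be even and let $\Theta=[-B,B]^{\mathcal S\times\mathcal A}$.

> **Algorithm 1: Circumcenter Meta-SRL**
>
> Set $\theta_1=0$. For each task $t=1,\dots,T$:
>
> 1. Starting from the uniform policy, take $n=\lceil1/\alpha\rceil$ steps of (1) with learning rate $1/n$ and $f_m=\theta_t$. Call the result $\phi_t$.
> 2. Run CRPO for $M$ steps from $\phi_t$, and return the selected output $\hat\mu_t$.
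> 3. Let $\check\mu_t$ be the selected output of the first $M/2$ steps of the same run.
> 4. Set $G_t=\frac{M}{|\mathcal N_0|}(\hat\mu_t-\check\mu_t)$ and $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t+\sqrt{\tau/T}\,G_t\big)$.

Step 1 costs $o(M)$ critic calls. It converts $\theta_t$ into a policy for the current dynamics, which lets the meta-learner work with the convex function $L$ on a box.

**Theorem 3.3.** *Every policy returned by Algorithm 1 is feasible, and*
$$\bar R_0\le\frac1{(\alpha M)^2}\Big(\min_{\theta\in\Theta}L(\theta)+O\big(\sqrt{\alpha M/T}\big)+o(1)\Big),$$
*where the $o(1)$ term is uniform in $T$.*

If $B\ge\log(1/\varrho)$, then $\Theta$ contains $\log\phi$ for every $\phi\ge\varrho$. By (3), Algorithm 1 is then asymptotically at least as good as every meta-learner of Section 3.2, provided $T/(\alpha M)\to\infty$.

**Remark 3.** The algorithm uses neither optimal policies nor multipliers. Exact occupancy measures are also unnecessary. If each is replaced in $G_t$ by the indicator of one state-action pair drawn from it, the same proof applies with meta-step $1/\sqrt T$ and error term $O(\alpha M/\sqrt T)$.

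## 4 Examples

We evaluate (2) for two families with a single state. Below, $\zeta(2)=\sum_{k\ge1}k^{-2}$.

**Two actions, no constraint.** Let action 1 be optimal with probability $\beta$, and let $r_1-r_2$ have positive density at zero. There is one edge, and $\sigma_e^2=\operatorname{Var}\log\frac U{1-U}=2\zeta(2)$. The centroid is $(\beta,1-\beta)$. The limiting ratio of its TAOG to that of the uniform policy is
$$1+\frac1{2\zeta(2)}\log^2\frac\beta{1-\beta}.$$

| $\beta$ | $D^{*2}$ | centroid / uniform |
|---|---|---|
| 0.9 | 0.325 | 2.47 |
| 0.99 | 0.056 | 7.42 |
| 0.999 | 0.008 | 15.50 |

**Three actions, one constraint.** Let the costs be $(1,\frac12,0)$ and the threshold be $\varepsilon<\frac14$. Let $r_1,r_2>r_3$ wherever the density is positive. Assumption 2 holds for small $\kappa$, and the possible optimal vertices are
$$v=(\varepsilon,0,1-\varepsilon),\qquad v'=(0,2\varepsilon,1-2\varepsilon).$$
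Choose a density that makes $v'$ optimal with probability $\varepsilon$ and is positive somewhere on the wall $2r_2=r_1+r_3$. Since $\operatorname{Cov}(\log U,\log(1-U))=1-\zeta(2)$,
$$\sigma_e^2=\varepsilon^2\operatorname{Var}\big(2\log U-\log(1-U)\big)+O(\varepsilon^3)=\varepsilon^2\big(1+4\zeta(2)+O(\varepsilon)\big).$$
The difference $K(v'|\phi)-K(v|\phi)$ behaves as follows.

- For the uniform policy, it equals $-\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.
- For the centroid $(1-\varepsilon)v+\varepsilon v'$, it equals $2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.
- It vanishes at some interior point of $[v,v']$, since it runs from $+\infty$ to $-\infty$ along this segment.

As $\varepsilon\to0$, the uniform policy is therefore worse than the circumcenter by a factor asymptotic to $\log^2(1/\varepsilon)/(1+4\zeta(2))$. The centroid is worse by four times that factor. The constraint forces optimal policies to randomize, so they are no longer equidistant from the uniform policy.

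## 5 Conclusion and future directions

For smoothly distributed tasks, mean KL divergence measures the error accumulated early in a run. The error at the end is measured by the circumcenter loss, which a first-order meta-algorithm can minimize.

The results are asymptotic and assume exact critics. They do not exclude a benefit from the centroid in short runs, or for task distributions that avoid ties. For CRPO, the exact formula also requires binding constraints, because steps taken on a constraint that later becomes slack shift the effective initialization. Quantifying this shift, and finding the constant at $\alpha\asymp M^{-1/2}$, remain open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- J. Altschuler, J. Niles-Weed, A. Stromme. Asymptotics for semi-discrete entropic optimal transport. arXiv:2106.11862, 2021.
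- L. Collins, A. Mokhtari, S. Shakkottai. How does the task landscape affect MAML performance? arXiv:2010.14672, 2020.
- R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 1994.
- G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.
- V. Khattar, Y. Ding, B. Sel, J. Lavaei, M. Jin. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023. arXiv:2405.16601.
- M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552, 2021.
- J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.
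- B. Scellier, Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 2017.
- J. Weed. An explicit analysis of the entropic penalty in linear programming. *COLT*, 2018.
- S. Xu, M. Zhu. Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. arXiv:2410.09728, 2024.
- S. Xu, M. Zhu. Efficient safe meta-reinforcement learning: Provable near-optimality and anytime safety. *NeurIPS*, 2025.
- T. Xu, Y. Liang, G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. *ICML*, 2021.
- N. Zucchet, S. Schug, J. von Oswald, D. Zhao, J. Sacramento. A contrastive rule for meta-learning. *NeurIPS*, 2022.

# Appendix

Appendix A reviews related work. Appendix B collects identities for CRPO and facts about the underlying linear programs. Appendix C proves bounds for a single task, and Appendix D proves Lemma 1. Appendix E contains the limit theorem near a tie and the proofs of Theorems 3.1 and 3.2. Appendix F proves the corollaries and Theorem 3.3.

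## A Related work

**Meta-learning by task-similarity.** Denevi et al. (2019) and Khodak et al. (2019) learn an initialization through upper bounds that scale with the dispersion of the task optima. Khattar et al. (2023) carry this approach to CMDPs. Xu and Zhu (2024) bound the gap after adaptation by a variance of the optimal policies, and Xu and Zhu (2025) obtain near-optimality with safety throughout adaptation. Our results are consistent with these upper bounds. In linear regression, Collins et al. (2020) show that the initialization learned by MAML favors the optima of harder tasks. To our knowledge, the circumcenter loss and its consequences for CMDPs are new.

**Entropic regularization.** For a fixed linear program, the regularization error decays exponentially (Cominetti and San Martín, 1994; Weed, 2018). Lemma 3 below follows Weed's argument. Müller and Cayci (2024) prove sharp rates for a fixed unconstrained MDP and identify the natural policy gradient flow with the regularization path. Identity (6) is a discrete, constrained form of that correspondence.

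The closest technical antecedent is Altschuler et al. (2021). They obtain a quadratic rate for semi-discrete optimal transport, with a constant given by $\zeta(2)$ and density integrals over cell boundaries. We take the localization to walls from their work, and the one-state unconstrained case of (2) parallels their calculation. Here we treat general CMDP polytopes, the dependence on the initialization, and the iterates of a switching algorithm.

**Contrastive meta-gradients.** Differences of two inner solutions estimate meta-gradients in equilibrium propagation (Scellier and Bengio, 2017) and contrastive meta-learning (Zucchet et al., 2022). Those estimates become exact as the two inner problems approach each other. In Algorithm 1, the running times differ by a factor of two, and the bias vanishes only after averaging over tasks.

**CMDP algorithms.** Methods with better worst-case rates than CRPO exist, for example that of Liu et al. (2021). Our optimality statements concern the initialization of a given within-task method.

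## B CRPO identities and notations

The letter $C$ denotes positive constants that depend only on $|\mathcal S|,|\mathcal A|,p,\gamma,\kappa,\varrho,B$. We consider only rewards with $q_\omega(r)>0$, and we assume $M\alpha^2=\alpha\tau\le1$.

Let $\tau_0(m)$ be $\alpha$ times the number of reward steps before step $m$. Define $\tau_i(m)$ likewise for constraint $i$. Put $\tau_i=\tau_i(M)$, so that $\sum_{i=0}^p\tau_i=\tau$.

### B.1 One step of CRPO

The following is the standard natural policy gradient calculation (Agarwal et al., 2021), kept as an equality.

**Lemma 2.** *If $\|f_m\|_\infty\le\max(1,B)$, there is a vector $\xi_m$ with $0\le\xi_m\le C\alpha^2$ such that, for all $\mu\in\mathcal D$,*
$$K(\mu|\pi_m)-K(\mu|\pi_{m+1})=\alpha\langle f_m,\mu-\mu_m\rangle-\langle\xi_m,\mu\rangle. \tag{4}$$

*Proof.* Let $A$ be the advantage function of $\pi_m$ for $f_m$. Then $\log\pi_{m+1}-\log\pi_m=\alpha A-\xi_m$, where
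$$\xi_m(s,a)=\log\sum_b\pi_m(b|s)\exp(\alpha A(s,b)).$$
Jensen's inequality and Hoeffding's lemma give the bounds on $\xi_m$. The flow equations give $\langle A,\mu\rangle=\langle f_m,\mu-\mu_m\rangle$. ∎

If $\mu$ is feasible, then $\langle f_m,\mu-\mu_m\rangle\ge0$ on constraint steps. Summing (4) over $k\le m<l$ therefore gives
$$\alpha\sum_{m\in\mathcal N_0\cap[k,l)}\langle r,\mu-\mu_m\rangle\le K(\mu|\pi_k)-K(\mu|\pi_l)+C\alpha\tau. \tag{5}$$
Summing from the start gives, for every $\mu\in\mathcal D$,
$$K(\mu|\pi_m)=K(\mu|\phi)-\Big\langle\tau_0(m)r-\sum_{i\ge1}\tau_i(m)c_i-\Xi_m,\ \mu\Big\rangle+\text{const}, \tag{6}$$
where $0\le\Xi_m\le C\alpha\tau$ and the constant does not depend on $\mu$. The left side of (6) is minimized at $\mu_m$.

### B.2 Multipliers and distance to a tie

Under Assumption 2, restrict the $|\mathcal S|$ flow equations and the $p$ tight constraints to the support of an optimal vertex. The resulting *basis matrix* is square and has independent columns, so it is invertible.

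A multiplier is a vector $\lambda\ge0$ such that $\mu^*$ maximizes $\langle r-\sum_i\lambda_ic_i,\cdot\rangle$ over $\mathcal D$. It exists by duality. It is unique by complementary slackness and invertibility of the basis matrix. Comparison with $\mu^\circ$ gives $\|\lambda\|_1\le1/\kappa$.

Let $\mathcal G=\mathcal G(\omega)$ contain one unit vector for each line through the origin that is parallel to an edge of some $\mathcal F(d')$, $d'\in\mathbb R^p$. Each such line is the solution space of a subsystem of one fixed homogeneous system, so $|\mathcal G|\le2^{|\mathcal S||\mathcal A|+p}$. Define
$$\Delta=\Delta(r)=\min_{g\in\mathcal G}|\langle r,g\rangle|.$$
Let $\mu'$ be an optimal vertex of $\mathcal F(d')$, and let $\mu\in\mathcal F(d')$. Then $\mu-\mu'$ is a nonnegative combination of the edge directions at $\mu'$. Hence
$$\langle r,\mu'-\mu\rangle\ge\Delta\|\mu'-\mu\|. \tag{7}$$
Each $\langle r,g\rangle$ has conditional density at most $C$, so
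$$\mathbb E\exp(-\tau\Delta/C)=O(1/\tau). \tag{8}$$

**Lemma 3.** *Let $\|\theta\|_\infty\le C$ and $s>0$. Let $\mu$ maximize $s\langle r,\cdot\rangle-F_\theta$ over $\mathcal F(d')$, and let $\mu'$ be an optimal vertex of $\mathcal F(d')$. Then $s\langle r,\mu'-\mu\rangle\le C\exp(-s\Delta/C)$.*

*Proof.* Put $x=\|\mu'-\mu\|$, and assume $x>0$. By (7), optimality of $\mu$, and the modulus of continuity of entropy,
$$s\Delta x\le s\langle r,\mu'-\mu\rangle\le F_\theta(\mu')-F_\theta(\mu)\le Cx\log(4/x).$$
Thus $x\le4\exp(-s\Delta/C)$. Now use $x\log(4/x)\le4\sqrt x$. ∎

## C Bounds for a single task

**Lemma 4.** *For $\tau\ge C$:*

*(a) $\tau_0\ge\tau/C$. In particular, both outputs are well defined.*

*(b) $\tau\Gamma(\hat\mu)\le C\exp(-\tau\Delta/C)$.*

*(c) We have $\alpha\sum_{m\in\mathcal N_0}R(\mu_m)\le C$. For every $m$, we have $K(\mu^*|\pi_m)\le C$, and $\mu_m\ge1/C$ on the support of $\mu^*$.*

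*(d) Each of $K(\mu^*|\pi_M)$, $\tau R(\hat\mu)$ and $\|\hat\mu-\mu^*\|$ is at most $C\exp(-\tau\Delta/C)+C\alpha\tau$.*

*Proof.* (a) Sum (4) with $\mu=\mu^\circ$. This gives $\kappa(\tau-\tau_0)-\tau_0\le\log(1/\varrho)+C$.

(b) Write $\hat\mu=\mu_m$. By (a) and the definition of the selected output, $\tau_0(m)\ge\tau/C$. Since $\tau_i(m)\ge0$, identity (6) shows that $\mu_m$ maximizes $\tau_0(m)\langle r,\cdot\rangle-F_{\log\phi-\Xi_m}$ over $\mathcal F(d_{\mu_m})$. Apply Lemma 3.

(c) Put $K_m=K(\mu^*|\pi_m)$. The first two claims follow from (5) with $\mu=\mu^*$, since every summand is nonnegative. Next,
$$\sum_{s,a}\mu^*(s,a)\log\frac1{\pi_m(a|s)}\le K_m+\log|\mathcal A|\le C.$$
The nonzero coordinates of $\mu^*$ are at least $\bar\kappa$, so $\pi_m\ge1/C$ on its support. Every state has occupancy at least $\bar\kappa$ under every policy, which gives the claim for $\mu_m$.

(d) The map $\mu\mapsto\pi_\mu$ is $C$-Lipschitz on $\mathcal D$. By (c) and $\log x\le x-1$, we get $K_m\le C\|\mu^*-\mu_m\|$. Combining this with (4) and (7) gives
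$$K_{m+1}\le(1-\alpha\Delta/C)K_m+C\alpha^2$$
on reward steps, where $C$ is large enough that the first factor is nonnegative. On constraint steps, $K_{m+1}\le K_m+C\alpha^2$.

Let $k$ be the first of the last $\lceil|\mathcal N_0|/2\rceil$ reward steps. By (a), we have $K_m\le C\exp(-\tau\Delta/C)+C\alpha\tau$ for all $m\ge k$. Inequality (5) on $[k,M)$ gives $\frac{\tau_0}2R(\hat\mu)\le K_k+C\alpha\tau$.

Finally, if $\tau\Delta\ge1$, then (7) gives $\|\hat\mu-\mu^*\|\le\tau R(\hat\mu)$. If $\tau\Delta<1$, the distance bound is trivial. ∎

**Lemma 5.** *Fix $\omega$, and let $r=r_M\to r_0$ with $q_\omega(r_0)>0$. Suppose one vertex $\mu^*$ is optimal for all large $M$. Then $\tau/\tau_0\to w(r_0)$.*

*Proof.* For $\mu\in\mathcal D$, Lemma 4(c) gives $K(\mu|\pi_M)-K(\mu^*|\pi_M)\ge-C$. By (6),
$$\Big\langle\tau_0r-\sum_{i\ge1}\tau_ic_i,\ \mu-\mu^*\Big\rangle\le C.$$
Pass to a subsequence on which $\tau_i/\tau\to u_i$ for all $i$. Then $u_0>0$ by Lemma 4(a). Dividing the display by $\tau$ shows that $(u_i/u_0)_{i\ge1}$ is a multiplier for $r_0$. Uniqueness and $\sum_{i\ge0}u_i=1$ give $u_0=1/w(r_0)$. ∎

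## D Proof in Section 2

*Proof of Lemma 1.* Fix a task with $\Delta>0$. In this proof, the constants in $O(\cdot)$ may depend on the task. At a constraint step $m$, let $V_m>0$ be the violation of the chosen constraint. All constraints are tight at $\mu^*$, so summing (4) gives
$$\tau_0R(\bar\mu)+\alpha\sum_{m\notin\mathcal N_0}V_m=K(\mu^*|\phi)-K(\mu^*|\pi_M)+O(\alpha\tau).$$
The right side tends to $K(\mu^*|\phi)$ by Lemma 4(d). We show that the violation term vanishes.

Since the basis matrix is invertible, there is a vector $h$, supported on the support of $\mu^*$, that solves the homogeneous flow equations and has $\langle c_i,h\rangle=-1$ for all $i$. Since $\phi$ is feasible, every maximal block of constraint steps follows a reward step $k$.

Put $\mu=\mu_k+C_1\alpha h$, where $C_1\alpha^2$ is the bound on $\xi_m$ in Lemma 2. By Lemma 4(c), we have $\mu\in\mathcal D$ for small $\alpha$. The chain rule for KL divergence gives
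$$K(\mu|\pi_k)\le D_{KL}(\mu|\mu_k)\le\sum_{s,a}\frac{(\mu-\mu_k)(s,a)^2}{\mu_k(s,a)}=O(\alpha^2).$$
By (4), also $K(\mu|\pi_{k+1})=O(\alpha^2)$. Each step of the block then decreases $K(\mu|\cdot)$ by at least $\alpha(V_m+C_1\alpha)-C_1\alpha^2=\alpha V_m$. Hence each block contributes $O(\alpha^2)$, uniformly in $k$. The total is $O(M\alpha^2)=o(1)$.

Lemma 5 now gives $\tau R(\bar\mu)\to wK(\mu^*|\phi)$ for almost every task. By Lemma 4(a) and (c), $\tau R(\bar\mu)\le C$, so bounded convergence applies. ∎

## E Proofs for Section 3.1

To cover Algorithm 1 as well, we let the initial policy $\phi_M\ge\varrho$ depend on $M$ and $\omega$. We say that $\phi_M$ *represents* $\theta$ if, for almost every $\omega$, the oscillation of $K(\cdot|\phi_M)-F_\theta$ over $\mathcal D$ tends to zero. If $\phi_M\to\phi$, then $\phi_M$ represents $\log\phi$.

### E.1 The profile of an edge

For an edge $e=[v,v+\delta]$, put $\psi(x)=F_\theta(v+x\delta)$. On $(0,1)$,
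$$\psi'(x)=\langle\delta,\log\pi_{v+x\delta}-\theta\rangle.$$
The function $\psi$ is strictly convex, because for $x'\ne x$,
$$\psi(x')-\psi(x)-\psi'(x)(x'-x)=K(v+x'\delta\,|\,\pi_{v+x\delta})>0.$$
Coordinatewise, $\pi_{v+x\delta}\ge|\delta|\min(x,1-x)$. For bounded $\theta$, this gives $\int_0^1\psi'^2\le C\|\delta\|$. Since $b_e\le C/\|\delta\|$, the terms of (2) and their gradients are uniformly bounded. Thus $L$ is a finite quadratic and can be differentiated term by term.

Let $Z=\psi'(U)$. Its mean is $j_e(\theta)=F_\theta(v+\delta)-F_\theta(v)$, and its variance is $\sigma_e^2$. Define
$$X(s)=\operatorname*{arg\,max}_{x\in[0,1]}\{sx-\psi(x)\}=\Pr(Z\le s).$$
This function is continuous and nondecreasing. By Fubini's theorem,
$$\int_{\mathbb R}\big(\mathbf 1_{s>0}-X(s)\big)\,ds=j_e,\qquad \int_{\mathbb R}s\big(\mathbf 1_{s>0}-X(s)\big)\,ds=\frac{j_e^2+\sigma_e^2}2. \tag{9}$$

### E.2 CRPO near a tie

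Fix $\omega$ and $g\in\mathcal G$. Call $r_0\in g^\perp$ *regular* if $q_\omega(r_0)>0$ and $r_0$ is orthogonal to no other member of $\mathcal G$. A face of dimension at least two has two nonparallel edges. The optimal set of a regular $r_0$ is therefore $[v,v+\delta]$, with $\delta=\ell g$ and $\ell\ge0$. If $\ell=0$, set $X\equiv0$.

For $y\ne0$, consider the rewards
$$r=r_0+\frac y\tau\,g.$$
Write $z=y\ell$, $x^*=\mathbf 1_{y>0}$ and $w=w(r_0)$. Then $\tau\langle r,\delta\rangle=z$, and $v+x^*\delta$ is optimal for $r$ when $M$ is large.

**Lemma 6.** *Let $\alpha\tau\to0$, and let $\phi_M$ represent $\theta$. Then $\hat\mu\to v+X(z/w)\delta$. Moreover, each of $\tau\Gamma(\hat\mu)$, $\tau R(\hat\mu)$ and $\tau\min_{m\in\mathcal N_0}R(\mu_m)$ tends to $z\big(x^*-X(z/w)\big)$.*

*Proof.* **Locating near-optimal iterates.** Suppose $m=m(M)\in\mathcal N_0$ satisfies $R(\mu_m)\to0$ and $\tau_0(m)/\tau\to u$. We claim that
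$$\mu_m\to v+X(uz)\delta,\qquad \liminf\tau\Gamma(\mu_m)\ge z\big(x^*-X(uz)\big). \tag{10}$$
Every limit point of $\mu_m$ is optimal for $r_0$, which settles the case $\ell=0$. Let $\ell>0$, and pass to a subsequence with $\mu_m\to v+x\delta$. For $x'\in(0,1)$, put
$$\mu'=\mu_m+(x'-x)\delta.$$
On coordinates where $\delta\ne0$, this vector has a positive limit. On the others it equals $\mu_m$. Hence $\mu'\in\mathcal D$ for large $M$. Both ends of the edge make all constraints tight, so $\mu'$ has exactly the same costs as $\mu_m$. The constraint terms in (6) therefore cancel, and
$$0\le K(\mu'|\pi_m)-K(\mu_m|\pi_m)\longrightarrow\psi(x')-\psi(x)-uz(x'-x).$$
This holds for every $x'\in(0,1)$, so $x=X(uz)$. Also,
$$\tau\Gamma(\mu_m)\ge\tau\langle r,\mu'-\mu_m\rangle=z(x'-x).$$
Letting $x'\to x^*$ proves (10).

**Upper bound.** By Lemma 5, $\tau_0/\tau\to1/w$. Fix $u\in(\frac1{2w},\frac1w)$. By Lemma 4(c), some reward step $k$ with $\tau_0(k)\in[u\tau,u\tau+\sqrt\tau]$ has $R(\mu_k)\le C/\sqrt\tau$. By (10), $\mu_k$ tends to the feasible point $\mu=v+X(uz)\delta$. Consequently $K(\mu|\pi_k)\to0$.

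For large $M$, all reward steps from $k$ onward are candidates for the selected output. Inequality (5) with this comparator gives
$$\big(\tau_0-\tau_0(k)\big)\langle r,\mu-\hat\mu\rangle\le K(\mu|\pi_k)+C\alpha\tau=o(1).$$
The first factor is $(1/w-u+o(1))\tau$, and $\tau R(\mu)=z(x^*-X(uz))$. Letting $u\uparrow1/w$, we obtain
$$\limsup\tau R(\hat\mu)\le z\big(x^*-X(z/w)\big).$$

**Putting it together.** Let $\mu_m$ be either $\hat\mu$ or the best of all feasible iterates. In both cases $R(\mu_m)\to0$. Pass to any subsequence on which $\tau_0(m)/\tau$ converges, with limit $u\le1/w$. The function $u\mapsto zX(uz)$ is nondecreasing, so
$$z\big(x^*-X(z/w)\big)\le z\big(x^*-X(uz)\big)\le\liminf\tau\Gamma(\mu_m)\le\limsup\tau R(\mu_m)\le z\big(x^*-X(z/w)\big).$$
All terms are equal. If $\ell>0$, then $z\ne0$, and so $X(uz)=X(z/w)$. Now (10) identifies the limit of $\hat\mu$. ∎

### E.3 Averaging over tasks

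**Lemma 7.** *Let $Y_M(\omega,r)$ be scalar or vector valued, with $\|Y_M\|\le C\exp(-\tau\Delta/C)+o(1/\tau)$ uniformly over tasks. Suppose that $Y_M(\omega,r_0+yg/\tau)\to Y(\omega,r_0,y)$ for all $g\in\mathcal G$, all regular $r_0\in g^\perp$, and all $y\ne0$. Then*
$$\tau\,\mathbb EY_M\to\mathbb E_\omega\sum_{g\in\mathcal G}\int_{g^\perp}q_\omega(r_0)\int_{\mathbb R}Y(\omega,r_0,y)\,dy\,d\mathcal H(r_0).$$

*Proof.* Project $Y_M$ onto the ball of radius $C\exp(-\tau\Delta/C)$. This changes it by $o(1/\tau)$ and affects neither limit.

The sets $\{r:|\langle r,g\rangle|=\Delta(r)\}$, for $g\in\mathcal G$, partition reward space up to null sets. On the set indexed by $g$, substitute $r=r_0+yg/\tau$ with $r_0\in g^\perp$. Then $\tau\,dr=dy\,d\mathcal H(r_0)$ and $\tau\Delta=|y|$. The integrand is bounded by $C\exp(-|y|/C)$ and vanishes for $\|r_0\|>C$, uniformly in $\omega$.

Almost every $r_0\in g^\perp$ is either regular or has $q_\omega(r_0)=0$. In the first case, $r$ eventually belongs to the set indexed by $g$, and $q_\omega(r)\to q_\omega(r_0)$. In the second case, the integrand tends to zero by continuity of $q_\omega$. Dominated convergence completes the proof. ∎

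### E.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Part (i) follows from Lemma 4(b), Lemma 4(d) and (8).

For the other parts, let $\phi_M$ represent $\theta$. For (ii), apply Lemma 7 to
$$Y_M=\tau\Gamma(\hat\mu)\qquad\text{and to}\qquad Y_M=\tau\min\Big\{\Gamma(\hat\mu),\ \min_{m\in\mathcal N_0}R(\mu_m)\Big\}.$$
Lemma 4(b) supplies the required bound. For (iii), take $Y_M=\tau R(\hat\mu)$. Lemma 4(d) supplies the bound, because $\alpha=o(M^{-2/3})$ means $\alpha\tau=o(1/\tau)$.

In all three cases, Lemma 6 gives $Y=z(x^*-X(z/w))$. This vanishes if $\ell=0$. If $\ell>0$, then $r_0\in W_e$ for the edge $e=[v,v+\delta]$, and (9) gives
$$\int_{\mathbb R}Y\,dy=\frac{w^2}{\|\delta_e\|}\cdot\frac{j_e(\theta)^2+\sigma_e^2}2.$$
Integrating over the walls yields $L(\theta)$.

The conclusion holds along every convergent sequence $\phi_M\to\phi$. Since $\{\phi\ge\varrho\}$ is compact and $L$ is continuous, the convergence is uniform. ∎

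*Proof of Theorem 3.2.* Put $\theta=\log\phi$. Lemma 3 gives $\tau R(\tilde\mu)\le C\exp(-\tau\Delta/C)$. In the setting of Appendix E.2, optimality of $\tilde\mu$ gives, for all $x'\in[0,1]$,
$$\tau\langle r_0,\tilde\mu-v\rangle+y\langle g,\tilde\mu-v\rangle-F_\theta(\tilde\mu)\ge zx'-\psi(x').$$
The first term is nonpositive and the others are bounded. Hence every limit point of $\tilde\mu$ has the form $v+x\delta$, with $x$ maximizing $zx-\psi(x)$. Thus $\tilde\mu\to v+X(z)\delta$.

Taking $x'=X(z)$ now shows that the first term tends to zero. Therefore $\tau R(\tilde\mu)\to z(x^*-X(z))$. Apply Lemma 7 and (9) with $w=1$. None of these steps uses Assumption 2. ∎

## F Proofs for Sections 3.2 and 3.3

*Proof of Corollary 1.* For $p=0$, the vertices of $\mathcal D$ correspond to deterministic policies. So $F_0$ vanishes at every vertex, and $j_e(0)=0$ for every edge. Hence $\theta=0$ minimizes (2).

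Suppose $q_\omega$ is positive at a constant reward. Every wall is a nonempty, relatively open cone in its hyperplane, and it is invariant under adding constants. Hence every $b_e$ is positive.

For almost every such $\omega$, a minimizing policy $\phi$ must then have $\langle\log\phi,\delta_e\rangle=0$ on every edge. So $K(\cdot|\phi)-K(\cdot|\mathrm{unif})$ is constant on $\mathcal D$. These two functions have the unique minimizers $\mu^\phi$ and $\mu^{\rm unif}$, and therefore $\phi$ is uniform. ∎

*Proof of Corollary 2.* By Markov's inequality, for a uniformly random $t$, the conditional expected KL loss of $\phi_t$ is at most $2\epsilon$ with probability at least $1/2$. Fix such a policy $\phi$. Some vertex $v$ that is optimal with positive probability has $K(v|\phi)\le2\epsilon$.

Let $v'\ne v$ be any vertex that is optimal for a reward of positive density. The basis matrix of $v$ is invertible, so some pair $(s,a)$ has $v(s,a)=0$ and $v'(s,a)\ge\bar\kappa$. The contribution of state $s$ to $K(v|\phi)$ gives
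$$2\epsilon\ge\bar\kappa\log\frac1{1-\phi(a|s)}\ge\bar\kappa\,\phi(a|s).$$
Hence
$$K(v'|\phi)\ge\bar\kappa\log\frac{\bar\kappa}{2\epsilon}-\log|\mathcal A|.$$
For small $\epsilon_0$, this forces $v$ to be optimal with probability above $1/2$, so $v$ does not depend on $\phi$. It also gives $|j_e(\log\phi)|\ge\frac{\bar\kappa}2\log(1/\epsilon)$ for every edge at $v$ with $b_e>0$. Thus
$$L(\log\phi)\ge\frac{\bar\kappa^2}8\,b(v)\log^2\frac1\epsilon.$$
By Appendix E.1, we have $0<L(0)\le Cb$, with a constant independent of $\varrho$ and $B$. The claim follows from (3). ∎

*Proof of Theorem 3.3.* The selected output is a reward iterate, so it is feasible.

**The initialization.** Let $\phi$ be the policy that Step 1 produces from $\theta\in\Theta$. Summing (4) over its $n$ steps gives
$$K(\mu|\phi)=F_\theta(\mu)+\langle\Xi,\mu\rangle+\text{const},\qquad 0\le\Xi\le C/n.$$
Also $\phi\ge|\mathcal A|^{-1}\exp(-2B/(1-\gamma))$, and we use this bound as $\varrho$ below. Hence, if $\theta_M\to\theta$ in $\Theta$, the resulting policies represent $\theta$. The proof of Theorem 3.1(iii) and compactness give
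$$\sup_{\theta\in\Theta}\big|\tau^2\,\mathbb E[R(\hat\mu)\mid\theta]-L(\theta)\big|\to0. \tag{11}$$

**The meta-gradient.** We have $G=\frac\tau{\tau_0}(\hat\mu-\check\mu)$. Lemma 4, applied to the full run and to its first half, gives
$$\|G\|\le C\exp(-\tau\Delta/C)+C\alpha\tau.$$
Since $\alpha\tau=o(1/\tau)$, equation (8) gives $\mathbb E[\|G\|^2\mid\theta]\le C/\tau$.

The first half of the run has total time $\tau/2$, so $y$ is replaced by $y/2$ in Appendix E.2. By Lemmas 5 and 6,
$$G\to w\Big(X\big(\tfrac zw\big)-X\big(\tfrac z{2w}\big)\Big)\delta.$$
This vanishes if $\ell=0$. Otherwise, by the first identity in (9), its integral over $y$ is
$$\frac w{\|\delta_e\|}(2w-w)\,j_e\,\delta_e=\frac{w^2}{\|\delta_e\|}\,j_e\,\delta_e.$$
Since $\nabla j_e=-\delta_e$, Lemma 7 and the same compactness argument give
$$\sup_{\theta\in\Theta}\big\|\tau\,\mathbb E[G\mid\theta]+\nabla L(\theta)\big\|\to0. \tag{12}$$

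**The regret bound.** Step 4 is a projected gradient step with gradient estimate $-\tau G_t$ and step size $\eta=(\tau T)^{-1/2}$. Let $\theta^*$ minimize $L$ on $\Theta$. Nonexpansiveness of the projection gives
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\langle-\tau G_t,\theta_t-\theta^*\rangle+\eta^2\tau^2\|G_t\|^2.$$
Summing and taking expectations,
$$\frac1T\sum_t\mathbb E\langle-\tau G_t,\theta_t-\theta^*\rangle\le\frac C{\eta T}+C\eta\tau=O\big(\sqrt{\tau/T}\big).$$
Task $t$ is independent of $\theta_t$. By (12) and convexity of $L$,
$$\frac1T\sum_t\mathbb EL(\theta_t)\le L(\theta^*)+O\big(\sqrt{\tau/T}\big)+o(1).$$
Combining this with (11) proves the theorem. ∎
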